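\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\vs}{\mathcal{M}}
\newcommand{\restrict}{\upharpoonright}
\newcommand{\marg}{\downarrow}
\newcommand{\agts}{\mathit{Agts}}
\newcommand{\keep}{\kappa}

\begin{document}

\title{A Short Proof of the Conditional Independence Reduction
for Epistemic Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of van der Meyden justifies discarding variables from a
multi-agent model before checking a formula of the logic of knowledge. It
states that the truth of the formula is unchanged, provided that the
remaining variables include those selected by a relevance function, a notion
defined using conditional independence. This paper gives a shorter proof of
the theorem, under the same hypotheses. The idea is to compare two reduced
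models with each other, at any two worlds that agree on the relevant
variables. Because this comparison is symmetric, the case of the knowledge
operator needs just one implication and one use of the induction hypothesis.
\end{abstract}

\section{Introduction}

In epistemic model checking \cite{mck}, a system of agents with partial views
of its state is tested against a specification of what those agents know. The
cost of doing so can grow quickly with the number of variables in the model,
so it pays to remove variables first. This takes some care: a variable that is
absent from the specification may still matter, because an agent learns
something by observing it.

Van der Meyden \cite{full,tark} showed that conditional independence gives a
criterion for safe removal. Working upwards through a formula $\phi$, one
collects a set $\keep(\phi)$ of relevant variables. At each knowledge
operator, one adds enough of the agent's observable variables to make its
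other observations independent of the variables collected below that operator.
The main theorem of that work \cite[Theorem~2]{full} says that projecting the
model onto any set of its variables that contains $\keep(\phi)$ preserves the
truth value of $\phi$ at every world. An optimization of the model checker MCK
rests on this result.

The present paper contributes a simpler proof. The original argument compares
a world of the full model with its own projection. We instead take two
projections of the model, and a world from each, and ask only that the two
worlds agree on the relevant variables. Conditional independence then turns a
counterexample to an agent's knowledge on either side directly into a
counterexample on the other. The proof uses nothing beyond the definitions.

The paper is organized as follows. Section~\ref{sec:background} fixes the
logic and its models. Section~\ref{sec:condind} defines conditional
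independence and relevance functions, and proves the theorem.
Section~\ref{sec:example} gives a small example. Section~\ref{sec:concl}
compares the proof with the original one and discusses other related work.

\section{Background: Epistemic Logic}
\label{sec:background}

The definitions in this section and the next are those of \cite{full}. We add
two abbreviations, $\equiv_Z$ and $\models_X$.

\subsection{Epistemic Variable Structures}

Fix a set $\agts$ of agents. Formulas over a set $V$ of boolean variables are
generated by
$$ \phi ::= p ~|~ \neg\phi ~|~ \phi\land\phi ~|~ K_i\phi $$
with $p\in V$ and $i\in\agts$. The formula $K_i\phi$ is read as ``agent $i$
knows $\phi$''.

An \emph{epistemic variable structure} $\vs=(A,O,V)$ consists of a set $A$ of
functions $V\to\{0,1\}$, called \emph{worlds}, and a family
$O=\{O_i\}_{i\in\agts}$ of subsets of $V$. Intuitively, $O_i$ is what agent
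$i$ can see. Neither $A$ nor $V$ need be finite. For $Z\subseteq V$, we denote
the restriction of a world $u$ to $Z$ by $u\restrict Z$, and write
$u\equiv_Z v$ when $u\restrict Z=v\restrict Z$.

Satisfaction at a world $u\in A$ is defined by the usual clauses for $\neg$
and $\land$, together with
\begin{enumerate}
\item $\vs,u\models p$ iff $u(p)=1$, and
\item $\vs,u\models K_i\phi$ iff $\vs,u'\models\phi$ for every $u'\in A$ with
$u'\equiv_{O_i}u$.
\end{enumerate}

\subsection{Marginalization}

Discarding the variables outside a set $X\subseteq V$ leaves the
\emph{marginal} structure
$$ \vs\marg X=\bigl(\{u\restrict X ~|~ u\in A\},~
\{O_i\cap X\}_{i\in\agts},~X\bigr)~. $$
In particular, $\vs\marg V=\vs$. For $u\in A$ and a formula $\phi$ over $X$,
we abbreviate $\vs\marg X,\,u\restrict X\models\phi$ to $u\models_X\phi$. The
worlds of $\vs\marg X$ are exactly the restrictions of worlds in $A$, so in
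this notation the clause for knowledge reads
\begin{equation}\label{eq:know}
u\models_X K_i\phi \quad\text{iff}\quad
u'\models_X\phi \text{ for every $u'\in A$ with } u'\equiv_{O_i\cap X}u~.
\end{equation}

\section{Conditional Independence and Relevance}
\label{sec:condind}

\subsection{Conditional Independence}

Informally, two sets of variables are independent given a third if, with the
values of the third set fixed, any possible values of the first can occur
together with any possible values of the second.

\begin{definition}\label{def:ci}
Let $\vs=(A,O,V)$ and $B,C,Z\subseteq V$. We write $\vs\models B\bot C\,|\,Z$
if, whenever $u,v\in A$ and $u\equiv_Z v$, some $w\in A$ satisfies both
$w\equiv_{B\cup Z}u$ and $w\equiv_{C\cup Z}v$.
\end{definition}

\subsection{Eliminating Observable Variables}

The next definition specifies which variables are to be retained for each part
of a formula.

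\begin{definition}\label{def:rel}
A \emph{relevance function} for $\phi$ with respect to $\vs=(A,O,V)$ assigns a
set $\keep(\psi)\subseteq V$ to each subformula $\psi$ of $\phi$, including
$\phi$ itself, in such a way that
\begin{enumerate}
\item $\keep(p)=\{p\}$,
\item $\keep(\psi_1\land\psi_2)=\keep(\psi_1)\cup\keep(\psi_2)$,
\item $\keep(\neg\chi)=\keep(\chi)$, and
\item $\keep(K_i\chi)=U\cup\keep(\chi)$ for some set $U$, which may depend on
the subformula $K_i\chi$, such that
$\keep(\chi)\cap O_i\subseteq U\subseteq O_i$ and
$\vs\models(\keep(\chi)\setminus U)\,\bot\,(O_i\setminus U)\,|\,U$.
\end{enumerate}
\end{definition}

In each clause, the set assigned to a formula contains the sets assigned to
its immediate subformulas. Thus $\keep(\psi)\subseteq\keep(\phi)$ for every
subformula $\psi$ of $\phi$, and $\keep(\phi)$ contains all variables
occurring in $\phi$. The following is Theorem~2 of \cite{full}.

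\begin{theorem}[van der Meyden]\label{thm:main}
Let $\vs=(A,O,V)$ be an epistemic variable structure, let $\keep$ be a
relevance function for $\phi$ with respect to $\vs$, and let
$\keep(\phi)\subseteq X\subseteq V$. Then, for every $w\in A$,
$$ \vs,w\models\phi \quad\text{iff}\quad
\vs\marg X,\,w\restrict X\models\phi~. $$
\end{theorem}

\begin{proof}
Fix a second set $Y$ with $\keep(\phi)\subseteq Y\subseteq V$. We show by
induction on the subformulas $\psi$ of $\phi$ that, for all $u,v\in A$,
\begin{equation}\label{eq:claim}
\text{if } u\equiv_{\keep(\psi)}v, \quad\text{then}\quad
u\models_X\psi ~\text{ iff }~ v\models_Y\psi~.
\end{equation}
The theorem is the instance $Y=V$, $\psi=\phi$, $u=v=w$.

For $\psi=p$, the premise says that $u(p)=v(p)$. For a negation or
conjunction, the induction hypothesis applies to each immediate subformula, at
the same $u$ and $v$.

Let $\psi=K_i\chi$, with $U$ as in clause~4. Since \eqref{eq:claim} is
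symmetric in $(X,u)$ and $(Y,v)$, it suffices to assume
$u\not\models_X K_i\chi$ and derive $v\not\models_Y K_i\chi$. By
\eqref{eq:know}, there is a world $u'\equiv_{O_i\cap X}u$ with
$u'\not\models_X\chi$. The set $U$ lies in $\keep(\psi)$, and hence in
$O_i\cap X$, so $u'\equiv_U u\equiv_U v$. The independence in clause~4,
applied to $u'$ and $v$, therefore supplies $v'\in A$ with
$$ v'\equiv_{\keep(\chi)}u' \qquad\text{and}\qquad v'\equiv_{O_i}v~. $$
By induction, the first relation gives $v'\not\models_Y\chi$. By
\eqref{eq:know}, the second then gives $v\not\models_Y K_i\chi$.
\end{proof}

\section{Example}
\label{sec:example}

We illustrate the theorem with a two-bit one-time pad. The example also shows
why the agreement required in \eqref{eq:claim} is tied to the subformula.

The variables are message bits $m_1,m_2$, key bits $k_1,k_2$ and ciphertext
bits $c_1,c_2$. The worlds are all assignments in which $c_j=m_j\oplus k_j$
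for $j=1,2$. There is one agent, the receiver $b$, with
$O_b=\{k_1,c_1,k_2,c_2\}$. Consider
$$ \phi=m_2\land K_b\,m_1~. $$
For the subformula $K_b\,m_1$ we may choose $U=\{k_1,c_1\}$. Indeed, worlds
$u,v$ that agree on $U$ also agree on $m_1$, so $w=v$ is a witness in
Definition~\ref{def:ci} for $\{m_1\}\bot\{k_2,c_2\}\,|\,U$. This choice gives
$\keep(\phi)=\{m_1,m_2,k_1,c_1\}$. By Theorem~\ref{thm:main}, the formula can
be checked in $\vs\marg X$ for $X=\keep(\phi)$.

The receiver nevertheless loses information. At any world $w$ with $w(m_2)=1$,
the formula $K_b\,m_2$ is true in $\vs$. It is false at $w\restrict X$ in
$\vs\marg X$, where $m_2$ can be flipped without changing the receiver's
observation. Bisimilar worlds satisfy the same modal formulas
\cite[Section~2.2]{BRV}, so no bisimulation relates $w$ to $w\restrict X$,
even if it need only respect the variables of $\phi$. Thus the theorem cannot
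be obtained by exhibiting a bisimulation between the two structures. The proof
above avoids the difficulty because, on passing from $K_b\,m_1$ to $m_1$, it
asks for agreement on $m_1$ alone.

\section{Related Work and Conclusion}
\label{sec:concl}

The closest earlier work is the proof in \cite[Section~5.3]{full}, which is
the only previous proof of Theorem~\ref{thm:main} that we know of. (The
conference version \cite{tark} states the result without proof.) That proof is
also a structural induction, and our use of independence to produce the world
$v'$ is taken from it. Its case for $K_i\chi$ treats the two implications by
separate arguments, invokes the induction hypothesis four times, and passes
through a third structure, $\vs\marg\keep(\chi)$.

Two changes account for the saving. First, \eqref{eq:claim} allows $u$ and $v$
to differ. The original induction hypothesis relates a world only to its own
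restriction, so to carry the truth value of $\chi$ from one world to another
it must descend to $\vs\marg\keep(\chi)$ and climb back. Here that step is the
induction hypothesis itself, and the two structures stay fixed throughout.
Second, the full structure is treated as just another marginal, so that the
two implications become the same statement. Claim \eqref{eq:claim} is also a
consequence of Theorem~\ref{thm:main}, so the gain lies in the argument and
not in the strength of the result.

The pattern of the argument is familiar. The step from $u'$ to $v'$ is the
back-and-forth step in the proof of bisimulation invariance \cite{BRV}, with a
relation that varies with the subformula. The form of \eqref{eq:claim} is
modelled on the coincidence lemma of first-order logic, with $\keep(\psi)$ in
the role of the free variables. Baltag and van Benthem \cite{BvB} have a
locality property of this kind for a modal logic interpreted on sets of
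assignments.

Definition~\ref{def:ci} corresponds to embedded multivalued dependency in
databases \cite{Fagin}, and to variation independence in statistics
\cite{Dawid,CD}. Su et al.~\cite{Su} study essentially the same structures as
those of Section~\ref{sec:background}, and compute an agent's knowledge by
forgetting the variables that it cannot observe. In Theorem~\ref{thm:main},
observable variables may be discarded as well.

Finally, the theorem takes a relevance function as given. The problem of
finding a small one is addressed in \cite{full} by means of d-separation in a
dependency graph, and we have not revisited it. The proof above applies to
every relevance function, however its independencies were established.

\begin{thebibliography}{9}

\bibitem{BvB}
A.~Baltag and J.~van Benthem.
A simple logic of functional dependence.
\emph{Journal of Philosophical Logic}, 50:939--1005, 2021.

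\bibitem{BRV}
P.~Blackburn, M.~de Rijke, and Y.~Venema.
\emph{Modal Logic}.
Cambridge University Press, 2001.

\bibitem{CD}
P.~Constantinou and A.~P. Dawid.
Extended conditional independence and applications in causal inference.
\emph{Annals of Statistics}, 45(6):2618--2653, 2017.

\bibitem{Dawid}
A.~P. Dawid.
Some variations on variation independence.
In \emph{Proc.\ 8th International Workshop on Artificial Intelligence and
Statistics}, pages 83--86, 2001.

\bibitem{Fagin}
R.~Fagin.
Multivalued dependencies and a new normal form for relational databases.
\emph{ACM Transactions on Database Systems}, 2(3):262--278, 1977.

\bibitem{mck}
P.~Gammie and R.~van der Meyden.
MCK: Model checking the logic of knowledge.
In \emph{Proc.\ Computer Aided Verification}, pages 479--483, 2004.

\bibitem{Su}
K.~Su, A.~Sattar, G.~Lv, and Y.~Zhang.
Variable forgetting in reasoning about knowledge.
\emph{Journal of Artificial Intelligence Research}, 35:677--716, 2009.

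\bibitem{full}
R.~van der Meyden.
Optimizing epistemic model checking using conditional independence.
arXiv:1610.03935, 2016.

\bibitem{tark}
R.~van der Meyden.
Optimizing epistemic model checking using conditional independence
(extended abstract).
In \emph{Proc.\ Theoretical Aspects of Rationality and Knowledge}, 2017.
arXiv:1707.08756.

\end{thebibliography}

\end{document}
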